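# Counting the Stable States of a Gaussian Hopfield Net Is #P-Hard on Average

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that counting the stable states of a Hopfield net of $n$ neurons is #P-hard on average, when the thresholds are zero and the weights are independent Gaussian variables given to $2n$ binary places. If a randomized polynomial time algorithm finds the count with probability at least $n^{-1/20}$ for all large $n$, then $P^{\#P}=BPP$.

## 1 Introduction

A Hopfield net [10] of order $n$, with zero thresholds, is specified by a symmetric $n\times n$ weight matrix $W$ with zero diagonal. Its states are the vectors $x\in\{-1,1\}^n$. When neuron $i$ is updated, it takes the sign of its field $(Wx)_i$, where $\mathrm{sgn}(0)=1$. Updating the neurons one at a time leads to a *stable state*, one with $\mathrm{sgn}(Wx)=x$. We denote the number of stable states by $N(W)$. In an associative memory these states are the possible outcomes of recall, intended or spurious, so their number is a basic measure of the quality of the net.

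Floréen and Orponen [7] proved that computing $N(W)$ is #P-complete. They also showed that the size [7] and the radius [8] of an attraction domain are hard to compute. The matrices in these proofs are designed to encode hard combinatorial problems. This leaves open the possibility that nearly all nets are easy to analyze.

We rule out this possibility for the count of stable states in the standard random model. A *Gaussian net* has independent standard normal weights $w_{ij}$, $i<j$. This is the Sherrington–Kirkpatrick model. After scaling, it is also the limit of a Hebbian net as the number of random patterns grows with $n$ fixed. An algorithm receives the integer matrix $[W]$ with entries $\lfloor 2^{2n}w_{ij}\rfloor$. We show that, unless $P^{\#P}=BPP$, no randomized polynomial time algorithm computes $N([W])$ with probability at least $n^{-1/20}$ for all large $n$. The same holds if a relative error of $\exp(-n^{0.97})$ is allowed.

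Average-case hardness of counting is usually proved by Lipton's method [12]: one joins a random instance to a hard one by a curve, and interpolates. The method applies to permanents over finite fields [5], to Gaussian permanents [1, 4], and to clique counts [3]. The result closest to ours is that of Gamarnik and Kızıldağ [9], who proved that the partition function of the Sherrington–Kirkpatrick model is hard on average. All these quantities are polynomials in the input, or in the exponentials of its entries. In contrast, $N(W)$ is a step function, and its values on an interval do not determine its values elsewhere.

Our main observation is that the steps are so numerous that they average out. Along a suitable curve, $N$ agrees with a polynomial of moderate size at almost $n$ prescribed points. One of these points reveals the number of stable states of an arbitrary small net from a #P-hard class. Section 2 provides the moment estimates, Section 3 constructs the polynomial, and Section 4 recovers its value from mostly incorrect answers.

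We write $x\circ y$ for the coordinatewise product. Inequalities between vectors are coordinatewise, and $\|\cdot\|$ is the Euclidean or operator norm. The standard normal density and distribution function are $\varphi$ and $\Phi$. Logarithms are natural, constants in $O(\cdot)$ are absolute, and $n$ is always sufficiently large.

## 2 Estimating the Number of Stable States

The expected number of stable states of a Gaussian net is about $e^{0.199n}$. This was found by Tanaka and Edwards [17] and proved in [2]. Second moment estimates for related models appear in [6, 13], where the necessary inequalities are checked numerically. We need estimates with explicit error terms, and prove them directly.

Let $\Phi_q(y)=\Pr(X\le y,\ X'\le y)$, where $X,X'$ are standard normal with correlation $q$. This is increasing in $q$ by Slepian's inequality, and log-concave in $y$ by Prékopa's theorem. For a margin $0\le\kappa\le0.009$ and $|q|<1$, put
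$$\psi_q(y)=\frac{1+q}{2}\log\Phi_q(y)-\frac{(y+\kappa)^2}{2},\qquad I(q)=\sum_{j\ge1}\frac{q^{2j}}{2j(2j-1)}.$$
Let $y_0$ maximize $\psi_0$, and denote
$$a(\kappa)=\psi_0(y_0),\qquad g(q)=\psi_q(y_0)+\tfrac12\psi_q'(y_0)^2 .$$
Since $\psi_q(y)+y^2/2$ is concave,
$$\psi_q(y)\le g(q)-\tfrac12\big(y-y_0-\psi_q'(y_0)\big)^2. \tag{1}$$
Finally, let $\alpha=\log2+a(0)$. Then $0.199<\alpha<\log 2$, as $a(0)\ge\log\Phi(1/2)-1/8$. Also $a(\kappa)\ge a(0)-O(\kappa)$.

**Lemma 1** *For $|q|<1$ we have $|\psi_q'(y_0)|\le1$ and*
$$g(q)+g(-q)\le 2a(\kappa)+I(q)-q^2/200.$$

*Proof.* Write $y=y_0$ and $\lambda=y+\kappa$, so that $\lambda=\varphi(y)/\Phi(y)$. The ratio $\varphi/\Phi$ is decreasing, with values $0.5091\ldots$ at $0.5$ and $0.5040\ldots$ at $0.51$. Hence $0.5\le y\le\lambda\le0.51$.

By Mehler's expansion,
$$\rho(q):=\frac{\Phi_q(y)}{\Phi(y)^2}=1+\sum_{j\ge1}c_jq^j,\qquad c_j\ge0,\quad c_1=\lambda^2,\quad c_2=\frac{\lambda^2y^2}{2}.$$
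Here $c_1+c_2\le0.294$, and letting $q\to1$ gives $\sum c_j=1/\Phi(y)-1\le0.447$. Using $\log\rho\le\rho-1$, we obtain
$$\psi_q(y)+\psi_{-q}(y)-2a(\kappa)\le\sum_{j\text{ even}}c_jq^j+\sum_{j\text{ odd}}c_jq^{j+1}\le0.294q^2+0.153q^4.$$

Next let $r=\sqrt{(1-q)/(1+q)}$. Differentiation and Gaussian integration by parts give
$$\psi_q'(y)=\lambda\left(\frac{(1+q)\Phi(ry)}{\Phi(y)\rho(q)}-1\right)=E(-X\mid X\le y,X'\le y)-E(-X\mid X\le y).$$
The second expression has the sign of $q$, because $\Pr(X'\le y\mid X)$ decreases with $X$ for $q>0$ and increases for $q<0$. The first expression bounds its size.

1. If $q<0$, then $r\ge1$ and $\rho(q)\le1$, so $\lambda q\le\psi_q'(y)\le0$.
2. If $q>0$, then $1-r\ge q/(1+q)$ and $\Phi(ry)/\Phi(y)\le1-\lambda y(1-r)$. So $(1+q)\Phi(ry)/\Phi(y)\le1+3q/4$. Since $\rho(q)\ge1+q/4$, we get $0\le\psi_q'(y)\le\lambda q/2$.

Thus $\frac12(\psi_q'(y)^2+\psi_{-q}'(y)^2)\le\frac58\lambda^2q^2\le0.163q^2$. It remains to note that
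$$I(q)-0.457q^2-0.153q^4\ge q^2\left(0.043-0.07q^2+q^4/30\right)\ge q^2/200 .\qquad\square$$

Call a state $x$ *$\kappa$-stable* if $x\circ Wx>\kappa\sqrt n\,\mathbf 1$. Almost surely, $0$-stable means stable. The *overlap* of $x$ and $x'$ is $q=x^Tx'/n$, and at most $4^ne^{-nI(q)}$ ordered pairs have overlap $q$. A pair is *far* if $|q|\le0.98$, and *near* otherwise. Each state is near to at most $2e^{0.06n}$ states.

We shall use the following description of a pair several times. By changing signs, assume $x=\mathbf 1$. The signs of $x'$ divide the neurons into classes of sizes $n_1=(1+q)n/2$ and $n_2=(1-q)n/2$. Let $u_i$ be the sum of the weights from neuron $i$ to its own class, and $v_i$ the sum to the other class. Then
$$x\circ Wx=u+v,\qquad x'\circ Wx'=u-v. \tag{2}$$
The vector $v$ and the two parts of $u$ are independent, and
$$\mathrm{Cov}(u)=\begin{pmatrix}(n_1-2)\mathrm{Id}+J&0\\0&(n_2-2)\mathrm{Id}+J\end{pmatrix},\qquad \mathrm{Cov}(v)=\begin{pmatrix}n_2\,\mathrm{Id}&J\\J&n_1\,\mathrm{Id}\end{pmatrix}, \tag{3}$$
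where $J$ denotes all-ones blocks.

**Lemma 2** *In a Gaussian net, uniformly for $0\le\kappa\le0.009$, a given state is $\kappa$-stable with probability $\exp(na(\kappa)+O(\log n))$. Both states of a far pair with overlap $q$ are $\kappa$-stable with probability at most*
$$\exp\big(n(2a(\kappa)+I(q)-q^2/200)+O(\log n)\big).$$

*Proof.* The vector $W\mathbf 1$ is distributed as $\sqrt{n-2}\,Z+\gamma\mathbf 1$, where $\gamma,Z_1,\dots,Z_n$ are independent and standard normal. Condition on $\gamma$ and substitute $y=(\gamma-\kappa\sqrt n)/\sqrt{n-2}$. Since $\gamma^2=n(y+\kappa)^2+O(1+y^2)$, the first probability is
$$\sqrt n\int\exp\big(n\psi_0(y)+O(1+y^2)\big)\,dy .$$
The upper bound follows from (1), and the lower bound from the range $|y-y_0|\le1/n$.

For a pair, the event is $u_i>|v_i|+\kappa\sqrt n$ for all $i$. The two parts of $v$ have the same sum $\tau$. By (3), the two centered parts and $\tau$ are independent. The probability is therefore $E f_1(\tau)f_2(\tau)$, where $f_j(\tau)$ is the conditional probability of the inequalities in class $j$. Each $f_j$ is even, and log-concave by Prékopa's theorem, so $f_j\le f_j(0)$.

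With probability at least a constant times $n^{-1/2}$ we have $|\tau/n_1|\le n^{-1/2}$. Hence
$$f_1(0)\le O(\sqrt n)\,\Pr\big(u_i>|v_i|+\kappa\sqrt n-n^{-1/2}\text{ for all $i$ in class 1}\big).$$
In class 1 the $v_i$ are independent, and we may write $u_i=\sqrt{n_1-2}\,Z_i+\gamma$. Given $\gamma$, the inequalities are independent, each with probability $\Phi_{q'}(y)$, where
$$y=\frac{\gamma-\kappa\sqrt n+n^{-1/2}}{\sqrt{n-2}},\qquad q'=\frac{n_1-n_2-2}{n-2}\le q .$$
Substituting as before and using (1), we get
$$f_1(0)\le n^{O(1)}\int\exp\big(n\psi_q(y)+O(1+y^2)\big)dy\le n^{O(1)}e^{ng(q)}.$$
Likewise $f_2(0)\le n^{O(1)}e^{ng(-q)}$. Now apply Lemma 1. $\square$

**Lemma 3** *With probability at least $1-1/n$, a Gaussian net has at least $\exp(\alpha n-O(n^{0.8}))$ stable states.*

*Note.* The use of a margin and isoperimetry to improve a second moment bound follows [6, 13].

*Proof.* Take $\kappa=n^{-0.2}$, and let $S(W)$ be the set of $\kappa$-stable states. By Lemma 2, $\mu=E|S|\ge\exp(\alpha n-O(n^{0.8}))$. Put
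$$Z=\sum_{x,x'\in S}\exp\big((x^Tx')^2/(200n)\big).$$
The far pairs of any one overlap contribute at most $n^{O(1)}\mu^2$ to $EZ$. The near pairs contribute at most $2e^{0.065n}\mu\le\mu^2$. So $EZ\le n^c\mu^2$ for a constant $c$.

As $|S|^2\le Z$, the Paley–Zygmund inequality gives $\Pr(|S|\ge\mu/2)\ge n^{-c}/4$. By Markov's inequality, the set $\mathcal G$ of nets with $|S|\ge\mu/2$ and $Z\le8n^{2c}\mu^2$ then has probability at least $n^{-c}/8$.

For $W'\in\mathcal G$, let $\Theta$ be the average of $xx^T$ over $S(W')$. Its squared Frobenius norm is the average of $(x^Tx')^2$ over pairs in $S(W')$. By Jensen's inequality this average is $O(n\log n)$, so $\|\Theta\|=O(\sqrt{n\log n})$.

By Gaussian concentration [11], a standard Gaussian vector is at distance more than $r$ from a set of measure $p$ with probability at most $e^{-r^2/4}/p$. Thus, with probability at least $1-1/n$, we have $W=W'+H$ with $W'\in\mathcal G$ and $\mathrm{tr}\,H^2=O(\log n)$. The average of $\|Hx\|^2$ over $S(W')$ is
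$$\mathrm{tr}(H\Theta H)=O(\sqrt n\,\log^{3/2}n)\le\kappa^2n/2 .$$
At least half of the states in $S(W')$ therefore have $\|Hx\|\le\kappa\sqrt n$, and these are stable for $W$. Hence $N(W)\ge\mu/4$. $\square$

## 3 Interpolating the Number of Stable States

Call a symmetric zero-diagonal integer $k\times k$ matrix $A$ *admissible* if its entries have absolute value at most $k^2$, and no coordinate of $Az$ vanishes for any $z\in\{-1,1\}^k$. Fix such a matrix, with $k$ large, and set
$$n=k^{100},\qquad m=n-k,\qquad L=k\sqrt n .$$
Partition a Gaussian net of order $n$ into blocks $C$, $G$, $B$ of sizes $k\times k$, $k\times m$, $m\times m$, and consider the curve
$$W(s)=\begin{pmatrix}(1-s)(C+sLA)&(1-s)G\\(1-s)G^T&B\end{pmatrix}.$$
As $s$ goes from 0 to 1, the first $k$ neurons come to be governed by $A$, and their influence on the others disappears.

A positive factor in a row does not affect stability, so we may remove the factor $1-s$ from the first $k$ rows. For a state $\xi=(z,x)\in\{-1,1\}^k\times\{-1,1\}^m$ and real $s$, define
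$$h^\xi(s)=\Big(z\circ(Cz+Gx+sLAz),\ \ x\circ\big(Bx+(1-s)G^Tz\big)\Big).$$
Let $F(s)$ be the number of states $\xi$ with $h^\xi(s)>0$.

**Lemma 4** *Let $0\le s\le n^{-2}$.*

*(a) With probability at least $1-n^22^{-n}$, we have $F(s)=N([W(s)])$.*

*(b) Given any $B$, the total variation distance between $W(s)$ and $W(0)$ is at most $1/n$.*

*(c) With probability at least $1-1/n$, we have $|F(1)-N(A)N(B)|\le8^{-k}N(B)$.*

*Proof.* (a) Rounding to $2n$ binary places changes each field by less than $n2^{-2n}$. Each of the $n2^n$ fields is Gaussian with variance at least 1, so it lies within $n2^{-2n}$ of zero with probability at most $n2^{-2n}$.

(b) At most $kn$ independent weights are scaled by $1-s$, and at most $k^2$ of them are shifted, by at most $sLk^2$ each. The relative entropy is thus $O(s^2nk^8)$. Apply Pinsker's inequality.

(c) At $s=1$ the last $m$ conditions say, almost surely, that $x$ is stable for $B$. The first $k$ say that $z$ is stable for $A$, unless some coordinate of $Cz+Gx$ has absolute value at least $L$. For a given $(z,x)$ this has probability at most $2ke^{-k^2/2}$. So, given $B$, the expectation of $|F(1)-N(A)N(B)|$ is at most $2^{k+1}ke^{-k^2/2}N(B)$. Apply Markov's inequality. $\square$

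We study $F$ through its second moments
$$E\,F(s)F(t)=\sum_{\xi,\xi'}\Pr\big(h^\xi(s)>0,\ h^{\xi'}(t)>0\big)=K_{\rm far}(s,t)+K_{\rm near}(s,t).$$
The sum is split according to whether the parts $x,x'\in\{-1,1\}^m$ of $\xi,\xi'$ form a far or a near pair. The next two lemmas show that the near part is exponentially smaller than $e^{2\alpha n}$, and that the far part is almost analytic. Let $R=n^{0.2}$.

**Lemma 5** *For real $s,t\in[-R,R]$,*
$$K_{\rm far}(s,t)\le\exp(2\alpha n+O(n^{0.8})),\qquad K_{\rm near}(s,t)\le\exp((\alpha+0.07)n).$$

*Proof.* By Hölder's inequality, translating a set of standard Gaussian measure $\pi_0$ by a vector of length $\sigma$ gives a set of measure at most $\pi_0^{1-1/p}e^{p\sigma^2/2}$. We use $p=n^{0.2}$.

Consider a far pair. Drop the first $k$ conditions of each state, and condition on $G$. Put $b=(1-s)G^Tz$, $b'=(1-t)G^Tz'$, and $\beta_i=|b_i|+|b_i'|$. In the notation (2) for the net $B$, the remaining conditions imply $u_i+\beta_i>|v_i|$ for all $i$.

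This event is a translate of the event that $x$ and $x'$ are both $0$-stable for $B$. By (3), the covariance of $u$ is at least $(m/100-2)\mathrm{Id}$. In standard coordinates the translation therefore has $\sigma^2=O((\|b\|^2+\|b'\|^2)/n)$.

Each of $b$ and $b'$ has independent centered Gaussian coordinates of variance $O(kR^2)$, and $pkR^2=n^{0.61}$. By the Cauchy–Schwarz inequality, $Ee^{p\sigma^2/2}\le\exp(O(n^{0.61}))$. Raising the bound of Lemma 2 to the power $1-1/p$ increases it by a factor $\exp(O(n^{0.8}))$. Summing over $x,x'$ and the $4^k$ choices of $z,z'$ proves the first claim.

For a near pair keep only the last $m$ conditions of $\xi$. The vector $x\circ Bx$ has covariance $(m-2)\mathrm{Id}+J$, so the same argument bounds their probability by $\exp(ma(0)+O(n^{0.8}))$. There are at most $4^k2^{m+1}e^{0.06m}$ near pairs. $\square$

**Lemma 6** *There is an entire function $\tilde K(s,t)$ such that $|\tilde K|\le e^{O(n)}$ for complex $|s|,|t|\le R$, and $|\tilde K-K_{\rm far}|\le1$ for real $s,t\in[-R,R]$.*

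*Proof.* Fix a far pair $\xi,\xi'$. Let $d=2n$ and $Y=n^{-1/2}(h^\xi(s),h^{\xi'}(t))\in\mathbb R^d$. If $w$ is the standard Gaussian vector of all weights, then
$$Y=(T_0+sT_1+tT_2)w+\mu(s,t).$$
Here $\|T_1\|,\|T_2\|\le\sqrt{k/n}$, and $\mu$ is linear in $(s,t)$. The covariance
$$\Sigma(s,t)=(T_0+sT_1+tT_2)(T_0+sT_1+tT_2)^T$$
is a polynomial in $(s,t)$.

The overlap of $\xi$ and $\xi'$ is at most $0.99$ in absolute value. By (2), $\Sigma_0=\Sigma(0,0)$ is orthogonally equivalent to the covariance of $\sqrt{2/n}\,(u,v)$. By (3), it has a simple eigenvalue 0, whose unit eigenvector has all coordinates $\pm d^{-1/2}$. Its other eigenvalues lie in $[1/101,4]$. In particular $\|T_0\|\le2$, and for complex $|s|,|t|\le R$,
$$\|\mu\|\le2Rk^{4.5}=O(n^{0.25}),\qquad\|\Sigma-\Sigma_0\|=O(n^{-0.29}). \tag{4}$$

Because $\Sigma_0$ is singular, we work with the Laplace transform of $Y$ instead of a density. For real $s,t\in[-R,R]$ we claim that
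$$\Pr(Y>0)=\frac1{(2\pi)^d}\int_{\mathbb R^d}\frac{\exp(\zeta^T\mu+\zeta^T\Sigma\zeta/2)}{\zeta_1\cdots\zeta_d}\,d\omega,\qquad\zeta=\mathbf 1+i\omega, \tag{5}$$
and that the region $\|\omega\|>n^{0.6}$ contributes at most $4^{-n}$.

By (4), all eigenvalues of $\Sigma$ except the smallest are at least $c=1/200$. A unit eigenvector $e$ for the smallest is within $o(1)$ of the null vector of $\Sigma_0$. So at least $3d/4$ coordinates of $e$ have absolute value at least $1/(2\sqrt d)$. Write $\omega=\beta e+\eta$ with $\eta\perp e$. The integrand has modulus at most
$$e^{O(n)}\,e^{-c\|\eta\|^2/2}\prod_j|\zeta_j|^{-1},$$
and $|\zeta_j|\ge\max(1,|\omega_j|)$. Split the region $\|\omega\|>n^{0.6}$ into two parts.

1. If $\|\eta\|>|\beta|/8$, then $\|\eta\|\ge\|\omega\|/9$. This part contributes at most $\exp(O(n)-c'n^{1.2})$, for a constant $c'>0$.
2. If $\|\eta\|\le|\beta|/8$, then $|\beta|\ge n^{0.6}/2$, and at most $d/4$ coordinates have $|\eta_j|\ge|\beta|/(4\sqrt d)$. Hence at least $n$ coordinates have $|\omega_j|\ge|\beta|/(4\sqrt d)$, and the product is at most $(4\sqrt d/|\beta|)^n$. Integrating over $\eta$ and $\beta$ gives at most $e^{O(n)}n^{-n/10}$.

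This proves the tail bound and the absolute convergence of the integral. With $\Sigma+\varepsilon\,\mathrm{Id}$ in place of $\Sigma$, equation (5) is the usual Laplace inversion formula. Every coordinate of $Y$ has positive variance, so (5) itself follows by dominated convergence as $\varepsilon\to0$.

Now restrict the integral in (5) to $\|\omega\|\le n^{0.6}$. The result is an entire function of $(s,t)$. For complex $|s|,|t|\le R$, the bounds (4) give $|\zeta^T\mu|+|\zeta^T(\Sigma-\Sigma_0)\zeta|=O(n)$. So the integrand has modulus at most $e^{O(n)}\exp(-\omega^T\Sigma_0\omega/2)$. Integrating over the $d-1$ Gaussian directions and the one bounded null direction gives $e^{O(n)}$.

Let $\tilde K$ be the sum of the restricted integrals over the at most $4^n$ far pairs. $\square$

**Theorem 1** *Let $A$ be admissible and $M\le n^{0.97}$. Put $s_0=1$, and $s_j=jn^{-3}$ for $j=1,\dots,M$. Let $P$ be the polynomial of degree at most $M$ that agrees with $F$ at $s_0,\dots,s_M$. With probability at least $1-1/n$,*
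$$|P(s)|\le\exp(\alpha n+O(n^{0.8}))\qquad\text{for all complex }|s|\le10 .$$

*Proof.* We use the two-constants theorem [15]. Suppose that $f$ is holomorphic on $|s|\le R$ and bounded there by $M_1$, and that $|f|\le M_0\le M_1$ on the real diameter. Then $|f(s)|\le M_0(M_1/M_0)^{O(1/R)}$ for $|s|\le12$, since either semicircle has harmonic measure $O(1/R)$ from such a point of its half-disc.

Apply this to $\tilde K$, first in $s$ with $t$ real, and then in $t$. Since $n/R=n^{0.8}$, Lemmas 5 and 6 give
$$|\tilde K(s,t)|\le\exp(2\alpha n+O(n^{0.8}))\qquad\text{for complex }|s|,|t|\le12 .$$

Let $\Delta_r=\sum_{j\le r}c_jF(s_j)$ be the divided difference of $F$ at $s_0,\dots,s_r$. The nodes are at least $n^{-3}$ apart, so $|c_j|\le n^{3M}$. For an entire function $f$,
$$\Big|\sum_{j\le r}c_jf(s_j)\Big|=\Big|\frac1{2\pi i}\oint_{|s|=12}\frac{f(s)\,ds}{(s-s_0)\cdots(s-s_r)}\Big|\le2\cdot11^{-r}\max_{|s|=12}|f(s)| .$$
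Expand $E\Delta_r^2$, and apply this bound to both variables of $\tilde K$. The remainder $K_{\rm far}-\tilde K+K_{\rm near}$ is bounded term by term. We obtain
$$E\Delta_r^2\le11^{-2r}\exp(2\alpha n+O(n^{0.8}))+(M+1)^2n^{6M}\big(1+e^{(\alpha+0.07)n}\big).$$
As $M\log n=o(n)$ and $\alpha>0.199$, the second term is at most $11^{-2r}e^{2\alpha n}$. Thus $E|\Delta_r|\le11^{-r}\exp(\alpha n+O(n^{0.8}))$.

By Newton's interpolation formula, $|P(s)|\le\sum_{r\le M}11^r|\Delta_r|$ for $|s|\le10$. The claim follows from Markov's inequality. $\square$

## 4 Determining the Number of Stable States

By Lemma 4, an algorithm for random nets supplies values of $P$ at some of the points $s_1,\dots,s_M$, and we want $P(1)$. Most of the supplied values may be wrong. Moreover, the degree of $P$ may exceed the number of correct values. What makes recovery possible is the bound of Theorem 1.

The following lemma begins like Sudan's list decoder [16], but replaces factorization by least squares. For robust decoding of low-degree real polynomials when most values are correct, see [14].

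**Lemma 7** *There is a polynomial time algorithm with the following property. Its input consists of integers $1\le\ell\le D$, where $D\ge8$ and $\varepsilon:=24\ell\,2^{-D/\ell^2}\le1$, and of $M=\ell D$ rational pairs $(t_j,y_j)$ with distinct $t_j\in[0,1]$. Its output is a list of $2\ell$ rationals. Let $P$ be any real polynomial of degree at most $M$ such that $|P(t)|\le1$ for complex $|t|\le9$, and $P(t_j)=y_j$ for at least $4D$ indices $j$. Then $P(0)$ is within $2\varepsilon$ of a member of the list.*

*Proof.* Find a nonzero polynomial $Q(t,y)=\sum_{i=0}^\ell Q_i(t)y^i$, with $\deg Q_i\le D$, that vanishes at all $M$ pairs. This is a homogeneous linear system with more unknowns than equations. Scale $Q$ so that its largest coefficient has absolute value 1.

The polynomial $Q(t,P(t))$ is bounded by $(D+1)^29^D$ on $|t|=9$, and vanishes at $4D$ points of $[0,1]$. Dividing out these zeros and using the maximum principle, we get
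$$|Q(t,P(t))|\le(D+1)^29^D(2/8)^{4D}\le16^{-D}\qquad\text{for }|t|\le1. \tag{6}$$

For a vector $p=(p_0,\dots,p_\ell)$ of real polynomials of degree at most $\ell M$, let $\mathcal E(p)$ be the mean over the unit circle of
$$\sum_i|p_i|^2+16^{2D}\Big|\sum_iQ_ip_i\Big|^2 .$$
By Parseval's identity, this is a positive definite rational quadratic form in the coefficients of $p$. Hence
$$\Gamma(v)=\min\{\mathcal E(p)\mid p(0)=v\}$$
is a positive definite quadratic form on $\mathbb R^{\ell+1}$, computable by linear algebra. Put $f(y)=\Gamma(1,y,\dots,y^\ell)$, a polynomial of degree $2\ell$. The algorithm approximates the complex roots of $f$ to within $\varepsilon$, and outputs the real parts.

Taking $p=(1,P,\dots,P^\ell)$ and using (6) shows that $f(P(0))\le\ell+2$. We now show that $\Gamma$ is large somewhere. Let $X^2=\max_j\Gamma(e_j)$, where $e_0,\dots,e_\ell$ are the unit vectors. Let $U(t)$ be the matrix whose $j$th column attains the minimum for $e_j$. Then $U(0)=\mathrm{Id}$.

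Choose $i$ such that $Q_i$ has a coefficient $\pm1$. Replace row $i$ of $U$ by $16^D(Q_0,\dots,Q_\ell)U$. The new matrix has determinant $16^DQ_i\det U$, and each of its columns has mean squared length at most $X^2$ on the unit circle. By Hadamard's inequality and the concavity of the logarithm, the mean of $\log|16^DQ_i\det U|$ on the circle is at most $(\ell+1)\log X$.

On the other hand, Jensen's formula shows that the mean of $\log|\det U|$ is at least $\log|\det U(0)|=0$. The mean of $\log|Q_i|$ is at least $-D\log2$, because each coefficient of a polynomial of degree at most $D$ is at most $2^D$ times its Mahler measure. Consequently
$$X\ge8^{D/(\ell+1)}>2^{D/\ell}. \tag{7}$$

Suppose that every root of $f$ is at distance more than $\varepsilon$ from $P(0)$. Comparing the linear factors of $f$ gives $f(y)\le(\ell+2)(3/\varepsilon)^{2\ell}$ for $y\in[0,1]$. By Lagrange interpolation, each $e_j$ is a combination of the vectors $(1,y,\dots,y^\ell)$ for $y=0,1/\ell,\dots,1$, with coefficients of absolute value at most $(2\ell)^\ell$. Since $\sqrt\Gamma$ is a norm,
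$$X\le(\ell+1)(2\ell)^\ell\sqrt{\ell+2}\,(3/\varepsilon)^\ell\le(24\ell/\varepsilon)^\ell=2^{D/\ell}.$$
This contradicts (7). $\square$

We also need hard instances that are admissible. The reductions in [7] use exponentially large weights and fields equal to zero. We use instead the familiar correspondence with maximal independent sets, whose counting problem is #P-complete [18].

**Lemma 8** *Let $\chi$ be a CNF formula with $\nu$ variables and $r\ge1$ nonempty clauses, none containing a variable twice. Let $\#\chi$ be its number of satisfying assignments. One can construct in polynomial time an admissible matrix $A$ of order $2\nu+r+2$ such that*
$$N(A)=2\Big(\#\chi+\sum_{c}2^{\nu-|c|}\Big),$$
*where $c$ runs over the clauses.*

*Proof.* Form a graph whose vertices are the literals and the clauses. Join complementary literals, join each clause to its literals, and join all pairs of clauses. A maximal independent set contains one literal of each variable and at most one clause. The sets with no clause are the satisfying assignments. The sets containing $c$ correspond to the $2^{\nu-|c|}$ assignments that falsify $c$.

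Give each edge the weight $-1$. Add two neurons $0$ and $0'$, with $a_{0i}=1-\deg i$ for each vertex $i$, and $a_{00'}=1+\sum_i|a_{0i}|$. All other weights are zero. The field at $0$ has the sign of $z_{0'}$, and the field at $0'$ has the sign of $z_0$. The field at a vertex is $z_0(1-2t)$, where $t$ is the number of its neighbors in state $z_0$. No field vanishes. A state is stable exactly when $z_0=z_{0'}$ and the vertices in state $z_0$ form a maximal independent set. $\square$

**Theorem 2** *Suppose that a randomized polynomial time algorithm, given $[W]$ for a Gaussian net $W$ of order $n$, outputs a rational $Z$ satisfying*
$$|Z-N([W])|\le\exp(-n^{0.97})\,N([W])$$
*with probability at least $n^{-1/20}$ for all large $n$. The probability is over $W$ and the coins of the algorithm. Then $P^{\#P}=BPP$.*

*Proof.* Call an answer *correct* if it satisfies this inequality. Given a formula $\chi$, construct $A$ by Lemma 8. By repeating a clause, we may assume that its order $k$ is even and large. The matrix $A_0=J-\mathrm{Id}$ of order $k$ is then also admissible, and $N(A_0)=2$. Set
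$$n=k^{100},\quad\delta=n^{-1/20}=k^{-5},\quad\ell=16k^5,\quad D=\ell^2k^{81},\quad M=\ell D=4096\,n^{0.96}.$$
Note that $4D=\delta M/4$, and that $\varepsilon=24\ell\,2^{-k^{81}}$ in Lemma 7.

Draw one Gaussian net $B$ of order $n-k$. A *run* for $A$ consists of the following steps.

1. Draw fresh blocks $C$ and $G$. Call the algorithm on $[W(s_j)]$ for $j=1,\dots,M$, obtaining answers $Z_j$.
2. Choose $r\in\{0,\dots,n\}$ at random, and apply Lemma 7 to the pairs $(1-s_j,\,2^{-r}Z_j)$.
3. Output $2^r$ times a random member of the list.

Perform one run for $A$ and one for $A_0$, with the same $B$. If their outputs are $V$ and $V_0\ne0$, return the integer nearest to $2V/V_0$. This takes polynomial time. Sampling the Gaussian variables to $n^2$ binary places determines all the queries, except with exponentially small probability.

Call a run *regular* if $B$ satisfies the conclusion of Lemma 3, and if the conclusions of Theorem 1, of Lemma 4(c), and of Lemma 4(a) at all $M$ points hold. A run fails to be regular with probability $O(1/n)$. Call a run *lucky* if at least $4D$ of its answers are correct.

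Let $p(B)$ be the probability, given $B$, that the algorithm is correct on $[W(0)]$. Since $Ep(B)\ge\delta$, we have $p(B)\ge\delta/2$ with probability at least $\delta/2$. For such a $B$, Lemma 4(b) shows that the expected fraction of correct answers in a run is at least $\delta/2-1/n$. So the run is lucky with probability at least $\delta/4-1/n\ge\delta/5$. Given $B$, the two runs are independent. Both are therefore regular and lucky with probability at least
$$\delta^3/50-O(1/n)\ge\delta^3/100 .$$

Consider a regular and lucky run for $A$. Let $P^*$ be the polynomial of degree at most $M$ that takes the value $Z_j$ at the nodes with correct answers. At the other nodes, including $s_0=1$, let it take the value $F(s_j)$. By Lagrange's formula and Theorem 1, for $|s|\le10$,
$$|P^*(s)-P(s)|\le(M+1)(11n^3)^M\exp\big(-n^{0.97}+\alpha n+O(n^{0.8})\big)\le e^{\alpha n}.$$
Hence there is an $r\in\{0,\dots,n\}$ such that
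$$\max_{|s|\le10}|P^*(s)|\le2^r\le\exp(\alpha n+O(n^{0.8})).$$
For this $r$, Lemma 7 applies to $2^{-r}P^*(1-t)$. So with probability at least $1/(2\ell(n+1))$, the output $V$ is within $2^{r+1}\varepsilon$ of $P^*(1)=F(1)$.

Since $n^{0.8}=k^{80}$, Lemma 3 gives
$$2^{r+1}\varepsilon\le\exp(O(k^{80}))\,2^{-k^{81}}N(B)\le8^{-k}N(B).$$
Together with Lemma 4(c), this yields $V=N(B)(N(A)+\theta)$ with $|\theta|\le2\cdot8^{-k}$. In the same way, $V_0=N(B)(2+\theta_0)$ with $|\theta_0|\le2\cdot8^{-k}$. As $N(A)\le2^k$, the integer nearest to $2V/V_0$ is then $N(A)$.

We have obtained a randomized polynomial time algorithm that, for every formula $\chi$, outputs $\#\chi$ with probability at least inverse polynomial in the size of $\chi$.

To finish, we use a theorem of Cai, Pavan and Sivakumar [5]. It states that if a randomized polynomial time algorithm computes the permanent on an inverse polynomial fraction of the matrices over a sufficiently large prime field, then $P^{\#P}=BPP$. A field of size polynomial in the order of the matrix and the inverse success probability suffices. The permanent of a nonnegative integer matrix is a #P function, and so equals $\#\chi$ for a formula $\chi$ computable in polynomial time. Our algorithm therefore computes the permanent of every matrix over such a field with inverse polynomial probability, and the theorem applies. $\square$

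**Corollary 1** *Unless $P^{\#P}=BPP$, no randomized polynomial time algorithm solves the problem "Given $[W]$ for a Gaussian net $W$ of order $n$; how many stable states does $[W]$ have?" with probability bounded away from zero for all large $n$.*

*Proof.* An exact answer is correct in the sense of Theorem 2, and $n^{-1/20}\to0$. $\square$

## 5 Conclusion

We have shown that the hardness of counting stable states is not confined to specially constructed nets. For Gaussian weights given to $2n$ binary places, an efficient algorithm that succeeds on even an $n^{-1/20}$ fraction of the nets would solve every problem in #P. The proof does not use any algebraic formula for the count. It uses instead the fact that almost all pairs of stable states are far apart, which makes the count behave like an analytic function of the weights.

Several questions remain open. Our reduction changes the weights by very small amounts, so it does not apply to weights $\pm1$, or to Hebbian nets storing a moderate number of random patterns. We have not tried to optimize the exponents, and it would be interesting to replace $n^{-1/20}$ by an arbitrary inverse polynomial. Finally, we have not treated the second problem of [7]: is the size of the attraction domain of a random stable state in a Gaussian net also hard to compute on average?
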